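\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,parskip,xcolor}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\AAA}{\mathcal A}
\newcommand{\BBB}{\mathcal B}
\newcommand{\DDD}{\mathcal D}
\newcommand{\GGG}{\mathcal G}
\newcommand{\HHH}{\mathcal H}
\newcommand{\PPP}{\mathcal P}
\newcommand{\eps}{\varepsilon}
\newcommand{\btau}{\overline{\tau}}
\newcommand{\Gen}{{\rm Gen}}
\newcommand{\Param}{{\rm Param}}
\newcommand{\Enc}{{\rm Enc}}
\newcommand{\Dec}{{\rm Dec}}
\newcommand{\Trace}{{\rm Trace}}
\newcommand{\IP}{{\rm IP}}
\newcommand{\negl}{{\rm negl}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\tr}{tr}
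\DeclareMathOperator*{\E}{\mathbb{E}}
\newcommand{\pointer}[1]{{\small\textcolor{gray}{\% #1}}}

\title{On Key Leakage and Adaptive Data Analysis with Quantum Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dinur, Stemmer, Woodruff, and Zhou proved space lower bounds for adaptive data analysis and differential privacy by showing that a short classical summary of many keys is no more useful, once the keys are hashed, than a few of the keys. We ask what a \emph{quantum} summary can do.
\begin{enumerate}
\item We show that, after hashing, any quantum leakage on $n$ keys is simulated by exposing a \emph{classical} random subset of the keys. The size of the subset is essentially optimal and the error is exponentially small. For $n=1$ this is the quantum leftover hash lemma. For $n=2$ it is a form of min-entropy splitting against quantum side information.
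\item We show that in adaptive data analysis over $\{0,1\}^d$, a qubit is asymptotically worth $1/d$ of a classical sample, at every accuracy. We also show that the exponential space cost of differential privacy persists with quantum memory, assuming sub-exponentially secure post-quantum encryption.
\item We show that for every relation composed with an inner product gadget of logarithmic size, quantum one-way communication complexity is determined by \emph{classical} non-adaptive query complexity, even with prior entanglement.
\end{enumerate}
The classical proof conditions on the value of the leakage, which is impossible here. We replace it with a dimension-free tail bound for the spectrum of an operator that describes the distinguisher.
\end{abstract}

\section{Introduction}

Many lower bounds rest on the principle that a little information about a long random input behaves like full information about a few of its coordinates. In cryptography this is the pre-sampling method~\cite{Unruh07,CDGS18}, and in communication complexity it underlies the approximation of rectangles by juntas~\cite{GLMWZ15}. Dinur, Stemmer, Woodruff, and Zhou~\cite{DSWZ23} used it to turn sampling lower bounds for data analysis into space lower bounds.

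There are good reasons to doubt the principle when the information is quantum. A few qubits can hold a superposition over all the coordinates, and interference between the branches yields exponential savings in one-way communication~\cite{BJK04} and in the space needed to process classical data~\cite{Zhao26}. Some extractors that are secure against classical storage are broken by a much smaller quantum storage~\cite{GKKRW07}. We show that the principle of~\cite{DSWZ23} nevertheless holds for quantum information, with essentially the same parameters.

\subsection{Key leakage}

Let $X=(X_1,\dots,X_n)$ be keys of $\lambda$ bits each, and let $E$ be a register that holds leakage on $X$. After the leakage occurs, each key is hashed to $m$ bits by its own public function $G_i$. The functions are drawn uniformly and independently from a finite \emph{universal} family $\GGG$, meaning that $\Pr_{g\in\GGG}[g(x)=g(x')]\le2^{-m}$ whenever $x\ne x'$. We write $G(X)=(G_1(X_1),\dots,G_n(X_n))$.

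When the keys are uniform and $E$ consists of $s$ classical bits, the key leakage lemma of~\cite[Lemma~6.2]{DSWZ23} identifies a random set of $O(s/\lambda+1)$ exposed coordinates. The other hashed keys are close to jointly uniform, even given the leakage, the hash functions, and the exposed hashed keys.

\begin{question}\label{q:leak}
Is quantum leakage on many keys more harmful than the exposure of a few of them?
\end{question}

\paragraph{An obstacle.} Consider the following leakage, on $\lambda+\lceil\log n\rceil$ qubits:
\begin{equation}\label{eq:example}
\frac1{\sqrt n}\sum_{i=1}^n|i\rangle|x_i\rangle .
\end{equation}
Given the keys this state is pure, so it is conditionally independent of every classical random variable. However we declare a set of $t$ coordinates to be exposed, a measurement reveals an entire key \emph{outside} this set with probability $1-t/n$. Thus no small exposed set exists alongside the keys. It can exist only after the keys have been hashed and discarded.

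\subsubsection{Our results for key leakage}

All registers are finite-dimensional, logarithms are to base two, and $\Delta$ denotes trace distance (half the trace norm of the difference). We measure leakage by conditional min-entropy.

\begin{definition}
A state $\sum_x|x\rangle\langle x|\otimes\rho_x$ of $(X,E)$ has \emph{deficiency at most $s$} if there is a density operator $\zeta$ with $\rho_x\preceq2^{s-n\lambda}\zeta$ for all $x$. Equivalently, $H_{\min}(X|E)\ge n\lambda-s$.
\end{definition}

If $X$ is uniform and $E$ consists of $s$ qubits, then the deficiency is at most $s$, as witnessed by the maximally mixed state. In general $E$ may be arbitrarily large.

\begin{definition}\label{def:sim}
A \emph{$t$-simulator} is a finitely supported distribution over triples $(I,x_I,\sigma)$, where $I\subseteq[n]$ has size at most $t$, $x_I$ assigns a key to each $i\in I$, and $\sigma$ is a state of $E$. Its \emph{ideal state} $(G,Y,E)$ is prepared as follows. Draw a triple, and independently draw $G$ from $\GGG^n$. Put $Y_i=G_i(x_i)$ for $i\in I$, draw every other $Y_i$ uniformly and independently from $\{0,1\}^m$, and prepare $E$ in the state $\sigma$.
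\end{definition}

Our main theorem answers Question~\ref{q:leak} in the negative.

\begin{theorem}[Quantum key leakage]\label{thm:main}
Let $(X,E)$ have deficiency at most $s$, and let $t\ge0$ be an integer. There is a $t$-simulator whose ideal state satisfies
$$
\Delta\big[(G,G(X),E),\,(G,Y,E)\big]\le\sqrt{5n\cdot2^{\,m-\lambda+s/(t+1)}}.
$$
\end{theorem}

For $t=\lfloor s/(\delta\lambda)\rfloor$ the error is at most $\sqrt{5n\,2^{m-(1-\delta)\lambda}}$. This is $\sqrt5$ times the first of the three error terms in the classical lemma of~\cite{DSWZ23}. For $n=1$ and $t=0$ we recover the quantum leftover hash lemma~\cite{RK05,TSSR11}, up to a constant factor.

The case $n=2$, $t=1$ already appears to be new. If $H_{\min}(X_1X_2|E)\ge h$, then the hashed state is within $\sqrt{10\cdot2^{m-h/2}}$ of a classical mixture of two states. In one of them the first output is uniform given all the other registers, and in the other the second output is. Conclusions of this kind are usually drawn from the min-entropy splitting lemma~\cite{DFRSS07}, which needs classical side information.

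\begin{remark}
The threshold on $s/(t+1)$ is optimal up to an additive $\log n+O(1)$. Indeed, let $t<n$ and $1\le m\le\lambda$. Take independent keys, with the first $t+1$ uniform on a fixed set $A$ of size $2^{m-1}$ and the others uniform, and let $E$ be trivial. Then $s/(t+1)=\lambda-m+1$. The event that the $i$th output lies in $G_i(A)$ for all $i\le t+1$ has probability $1$ in the real state, and at most $1/2$ in every ideal state.
\end{remark}

\subsection{Adaptive data analysis and differential privacy}

In adaptive data analysis (ADA)~\cite{DFHPRR15,HU14}, an adversary chooses a distribution $\PPP$ on $\{0,1\}^d$ and asks $k$ queries $h_j:\{0,1\}^d\to\{-1,0,1\}$, each of which may depend on the earlier answers. A mechanism is \emph{$(\alpha,\beta)$-accurate} if, against every adversary, with probability at least $1-\beta$ every answer is within $\alpha$ of the mean $h_j(\PPP)$. Let $S_d(k,\alpha,\beta)$ be the least number of i.i.d.\ samples with which a classical mechanism achieves this.

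In the space model of~\cite{DSWZ23}, the mechanism instead sees all of $\PPP$, and must replace it by a short summary before the first query. They showed, under a cryptographic assumption, that at constant accuracy an efficient mechanism needs as many bits as $\Omega(\sqrt k)$ samples would occupy. They also gave a problem for which differential privacy increases the space exponentially.

A quantum summary has more options. It could consist of copies of $\sum_y\sqrt{\PPP(y)}\,|y\rangle$, or of any other state that depends on $\PPP$, and it could be measured gently after each query.

\begin{question}\label{q:ada}
Can quantum memory relieve the space bottleneck in adaptive or private data analysis?
\end{question}

\subsubsection{Our results for data analysis with quantum memory}

Let $Q_d(k,\alpha,\beta)$ be the least number of qubits in the summary of an $(\alpha,\beta)$-accurate mechanism, with no limit on running time. Our first application is unconditional.

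\begin{theorem}[informal]\label{thm:adaintro}
For all $1\le m\le d$ and $0<\gamma<1$,
$$
\big(d-m-O(\log(2k/\gamma))\big)\cdot S_m(k,\alpha+\gamma,\beta+2\gamma)\;\le\;Q_d(k,\alpha,\beta)\;\le\;d\cdot S_d(k,\alpha,\beta).
$$
\pointer{The precise version is Theorem~\ref{thm:ada}.}
\end{theorem}

The upper bound stores the samples. The lower bound converts \emph{every} sampling lower bound into a quantum space lower bound, in a black-box way. The supremum $S_\infty=\sup_mS_m$ is finite (use fresh samples for each query), and hence attained. So for every $\gamma\in(0,1)$,
$$
S_\infty(k,\alpha+\gamma,\beta+2\gamma)\le\liminf_{d\to\infty}\frac{Q_d(k,\alpha,\beta)}d\le\limsup_{d\to\infty}\frac{Q_d(k,\alpha,\beta)}d\le S_\infty(k,\alpha,\beta).
$$
Up to an arbitrarily small change in accuracy, quantum memory does not even improve the leading constant. For small constant $\beta$, the recent upper bound of Gribelyuk et al.~\cite{GLL26} and the lower bounds of~\cite{HU14,SU15} give $S_\infty=\tilde\Theta(\sqrt k/\alpha+1/\alpha^2)$. Hence $Q_d=d\cdot\tilde\Theta(\sqrt k/\alpha+1/\alpha^2)$ for all large $d$.

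For efficient mechanisms, we obtain lower bounds even when the data points are short.

\begin{theorem}[informal]
Assume that there is an encryption scheme secure against non-uniform quantum adversaries, and let $\lambda$ be the security parameter.
\begin{enumerate}
\item An efficient mechanism that answers $k$ adaptive queries to accuracy $\alpha$, on points of $O(\lambda)$ bits, needs $\Omega(\lambda\sqrt k/\alpha)$ qubits.\\ \pointer{The precise version is Theorem~\ref{thm:adacomp}.}
\item An efficient differentially private algorithm for the $d$-dimensional decoded average problem of~\cite{DSWZ23}, on datasets of size $n$, needs $\Omega(\lambda\sqrt{d/\log n})$ qubits.\\ \pointer{The precise version is Theorem~\ref{thm:dp}.}
\end{enumerate}
\end{theorem}

Without privacy, $O(\lambda\log d)$ classical bits solve the second problem~\cite{DSWZ23}. Sub-exponential security allows $\lambda$ to be polylogarithmic in $d$, and then the separation is exponential.

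\subsection{Our techniques}

In view of example~\eqref{eq:example}, we do not try to decompose the leakage. By the minimax theorem, it is enough to simulate it for one distinguisher at a time. For fixed keys $x$, the expected output of the distinguisher is described by a Hermitian operator $M(x)$ on $E$. Let $M_I(x_I)$ be the same operator when the hashed keys outside $I$ are replaced by uniform strings. The best value that a $t$-simulator can achieve is the largest eigenvalue $\theta$ of any $M_I(x_I)$ with $|I|\le t$. We must show that little of the leakage lies in the eigenspaces of $M(x)$ with eigenvalues above $\theta+u$, for a small $u>0$.

Those eigenvalues are separated by a gap $u$ from the entire spectrum of $M_I$. Perturbation theory then says that a vector can overlap these eigenspaces only through the difference $M-M_I$, at a cost of a factor $1/u$. Every term of this difference involves a key outside $I$, and universality makes the term exponentially small on average over that key. We add the new keys to $I$ and repeat. The process continues until $t+1$ keys are involved, and so it collects $t+1$ exponentially small factors. Their product outweighs the factor $2^s$ that the leakage can gain.

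The simulator obtained in this way is not efficient. This is why our computational results assume security against quantum advice, just as those of~\cite{DSWZ23} assume security against classical advice.

\subsection{Additional related work}

The models, the encryption scheme of Section~\ref{sec:construct}, and the pattern of the two computational reductions come from~\cite{DSWZ23}, which builds on the fingerprinting attacks of~\cite{BUV14,HU14,SU15}. Guan, Wichs, and Zhandry~\cite{GWZ23} studied a closely related notion, multi-instance randomness extraction, in the classical setting. Epasto, Lyu, and Manurangsi~\cite{ELM26} proved unconditional classical space lower bounds for private algorithms by a different method.

For quantum side information, K\"onig and Renner~\cite{KR11} and Ben-Aroya, Regev, and de Wolf~\cite{BRW08} bounded what is known about an \emph{independently sampled} subset of the coordinates. In Theorem~\ref{thm:main} the hidden subset is correlated with the leakage, may contain almost all the coordinates, and is fully uniform after hashing. The proof in~\cite{KR11} splits a state into a superposition, whereas our applications need a classical mixture. Chung et al.~\cite{CGLQ20} and Liu~\cite{Liu23} reduced security against quantum advice in the random oracle model to multi-instance and bit-fixing games. Those reductions bound the probability of winning a given game, rather than simulating the state with negligible error.

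Two ingredients of our proof are borrowed. The integral formula in Lemma~\ref{lem:tail} is the standard solution of Sylvester's equation, as used in the Davis--Kahan theorem~\cite[Chapter~VII]{Bhatia}. Expansions into mean-zero components were used in multi-user quantum information theory in~\cite{CGB23,CW23}.

\subsection{Applications to communication complexity}

Let $f\circ\IP_\lambda$ be a relation $f$ on $n$ bits composed with the inner product on $\lambda$-bit strings. Mande, Sanyal, and Sherif~\cite{MSS22} proved tight one-way bounds for it in two cases, even for constant $\lambda$: quantum protocols for total functions, and deterministic protocols for partial functions. Classical distributional protocols are treated in~\cite[Appendix~E]{DSWZ23}. Boddu, Jain, and Lin~\cite{BJL21} compared classical and quantum one-way protocols under fixed input distributions.

In Appendix~\ref{app:cc} we handle quantum protocols for all partial functions and relations. For $\lambda=\omega(\log n)$, the quantum one-way complexity of $f\circ\IP_\lambda$ is $(1\pm o(1))\lambda$ times the classical randomized non-adaptive query complexity of $f$, up to a change of $1/n$ in the error. With entanglement it is half of that. This holds although the \emph{quantum} non-adaptive query complexity of $f$ can be exponentially smaller. For a characterization up to constant factors, a gadget of logarithmic size is both sufficient and necessary.

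\subsection{Paper structure}

Section~\ref{sec:milr} defines encryption that resists quantum leakage on many keys. Sections~\ref{sec:dp} and~\ref{sec:ada} contain the space lower bounds. Section~\ref{sec:construct} derives the security of the encryption scheme from Theorem~\ref{thm:main}. Section~\ref{sec:proof} proves Theorem~\ref{thm:main}, and can be read directly after this introduction.

\section{Multi-instance Leakage-resilient Schemes with Quantum Leakage}\label{sec:milr}

Fix a function $\Gamma$ with $\lambda\le\Gamma(\lambda)\le2^{o(\lambda)}$. An algorithm is \emph{efficient} if it is a non-uniform family of quantum circuits of size $\poly(\Gamma(\lambda))$ with quantum advice. The advice may be a mixed state, so it can include random classical data. We write $\negl$ for a quantity that is $\Gamma(\lambda)^{-\omega(1)}$. All oracle queries are classical.

As in~\cite{DSWZ23}, a \emph{multi-instance leakage-resilient} (MILR) scheme consists of four classical $\poly(\lambda)$-time algorithms. The algorithm $\Gen$ samples a $\lambda$-bit key $x$, and $\Param$ samples a public parameter $p$. A bit $b$ is encrypted as $\Enc(x,p,b)$. The deterministic algorithm $\Dec$ outputs a bit on every input, and $\Dec(x,p,\Enc(x,p,b))=b$ always. Longer messages are encrypted bit by bit.

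The security definition of~\cite{DSWZ23} chooses the hidden coordinates jointly with the true keys and the true leakage. For quantum leakage, example~\eqref{eq:example} shows that no scheme can meet it: the adversary measures $(i,x_i)$, requests an encryption of $1$ under key $i$, and decrypts it. We therefore let a simulator produce the leakage.

\begin{definition}\label{def:milr}
An MILR scheme is \emph{$\btau$-secure against quantum preprocessing} if the following holds for all $n,s\le\poly(\Gamma(\lambda))$ and every map $F$ from $n$-tuples of keys to $s$-qubit states. There is a $\btau(\lambda,s)$-simulator such that no efficient $\BBB$ distinguishes the following experiments with more than negligible advantage.
\begin{itemize}
\item \textbf{Real.} Sample independent keys $\vec x$ and parameters $\vec p$. Give $F(\vec x)$ and $\vec p$ to $\BBB$. Answer each of its queries $(i,b)$ with $\Enc(x_i,p_i,b)$.
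\item \textbf{Ideal.} Draw $(I,x_I,\sigma)$ from the simulator. Independently sample the keys outside $I$ and all the parameters. Give $\sigma$ and $\vec p$ to $\BBB$. Answer $(i,b)$ with $\Enc(x_i,p_i,b)$ if $i\in I$, and with $\Enc(x_i,p_i,0)$ otherwise.
\end{itemize}
\end{definition}

Fix a constant $0<\nu\le1/4$. Our computational results use the following assumption.

\begin{assumption}\label{ass}
There is a perfectly correct classical $\poly(\lambda)$-time bit encryption scheme $(\Enc',\Dec')$, with a uniform key $y$ of $\lfloor\nu\lambda\rfloor$ bits, such that no efficient adversary distinguishes the oracles $b\mapsto\Enc'(y,b)$ and $b\mapsto\Enc'(y,0)$ with more than negligible advantage.
\end{assumption}

For $\Gamma(\lambda)=\lambda$ this is ordinary post-quantum security against non-uniform adversaries. For $\Gamma(\lambda)=2^{\lambda^a}$, with a constant $0<a<1$, it is sub-exponential security.

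\begin{theorem}\label{thm:milr}
Under Assumption~\ref{ass}, there is an MILR scheme that is $\btau$-secure against quantum preprocessing, where
$$\btau(\lambda,s)=\left\lfloor\frac{s}{(1-2\nu)\lambda}\right\rfloor\le\frac{2s}\lambda .$$
\end{theorem}

The proof is in Section~\ref{sec:construct}. The leakage can always contain $\lfloor s/\lambda\rfloor$ keys, so the bound approaches the optimum as $\nu\to0$. Since $\btau(\lambda,0)=0$, the case $s=0$ is ordinary semantic security.

\section{Quantum Space Hardness for Differential Privacy}\label{sec:dp}

Fix the scheme of Theorem~\ref{thm:milr}. In the \emph{$(\lambda,d)$-decoded average} (DA) problem~\cite{DSWZ23}, the dataset is a tuple $\vec x$ of $n$ keys. A query is $q=((p_i,c_i))_{i\le n}$, where each $c_i$ is a list of $d$ ciphertexts. An algorithm with \emph{quantum space $s$} is a pair $\AAA=(\AAA_1,\AAA_2)$, where $\AAA_1(\vec x)$ is an $s$-qubit state and the classical output is $\AAA(\vec x,q)=\AAA_2(\AAA_1(\vec x),q)$. It solves the problem if, for all $\vec x$ and $q$, with probability at least $9/10$ its output is within $1/10$ of $\frac1n\sum_i\Dec(x_i,p_i,c_i)$ in every coordinate.

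We require only \emph{computational} $(\eps,\delta)$-differential privacy. That is, for every sequence (indexed by $\lambda$) of queries $q$, datasets $\vec x,\vec x'$ differing in one key, and classical circuits $T$ of size $\poly(\Gamma(\lambda))$,
$$\Pr[T(\AAA(\vec x,q))=1]\le e^\eps\Pr[T(\AAA(\vec x',q))=1]+\delta+\negl.$$
The inequality then also holds on average over a random $(q,\vec x,\vec x',T)$, since we may fix the worst choice for each $\lambda$.

\subsection{Preliminaries on fingerprinting codes}

Given $w_1,\dots,w_N\in\{0,1\}^d$, call a word $w$ \emph{feasible} if in each coordinate it agrees with some $w_i$.

\begin{theorem}[{\cite{Tardos08,SU15}; see \cite[Theorem~3.9]{DSWZ23}}]\label{thm:fpc}
There is a constant $C_0$ with the following property. For $1\le t<N$ and $d\ge C_0t^2\log N$, there are jointly distributed codewords $w_1,\dots,w_N\in\{0,1\}^d$ and a circuit $\Trace:\{0,1\}^d\to2^{[N]}$ of size $\poly(N,d)$ such that, for every $S\subseteq[N]$ of size $t$ and every randomized procedure that computes $w$ from $(w_i)_{i\in S}$,
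$$\Pr[w\text{ is feasible and }\Trace(w)=\emptyset]\le N^{-2},\qquad\Pr[\Trace(w)\not\subseteq S]\le N^{-2}.$$
\end{theorem}

\subsection{A quantum lower bound for the DA problem}

\begin{theorem}\label{thm:dp}
There are constants $c,C>0$ such that the following holds under Assumption~\ref{ass}. Let $\eps\ge0$ be a constant, let $n,d\le\poly(\Gamma(\lambda))$ satisfy $n\ge8e^\eps$ and $d\ge C\log n$, and let $\delta\le1/(4n)$. Suppose that $\AAA$ solves the $(\lambda,d)$-DA problem with computational $(\eps,\delta)$-differential privacy, and that $\AAA_2$ is efficient. Then for all large $\lambda$, its quantum space is $s\ge c\lambda\sqrt{d/\log n}$.
\end{theorem}

\begin{proof}
Suppose that the bound fails for infinitely many $\lambda$, and consider only those. Put $N=n+1$ and $t=\min\{\btau(\lambda,s)+1,n\}$. For small $c$ and large $C$ we have $d\ge C_0t^2\log N$, so Theorem~\ref{thm:fpc} applies.

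Sample a code, keys $\vec x$, and parameters $\vec p$. Form a query $q$ in which $c_i$ encrypts $w_i$ under $(x_i,p_i)$ for $i\le n$. Let $w$ be the output $\AAA(\vec x,q)$, rounded to $\{0,1\}^d$. By accuracy, $w$ is feasible with probability at least $9/10$.

\emph{Some user is accused.} Consider the two events ``$w$ is feasible and $\Trace(w)=\emptyset$'' and ``$N\in\Trace(w)$''. Each can be tested by an efficient adversary in Definition~\ref{def:milr}, with $F=\AAA_1$: it receives the code as advice, forms $q$ using its oracle, and runs $\AAA_2$. In the ideal experiment, fix the simulator's triple, which is independent of the code. Then $w$ is a randomized function of $(w_i)_{i\in I}$, and $I$ is contained in some $S\subseteq[n]$ of size $t$. So each event has probability at most $N^{-2}$ in the ideal experiment, and at most $N^{-2}+\negl$ in the real one. Hence $\Trace(w)$ meets $[n]$ with probability at least $1/2$, and some $i^*\le n$ satisfies $\Pr[i^*\in\Trace(w)]\ge1/(2n)$.

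\emph{This user is accused even when absent.} Replace $x_{i^*}$ by an independent key in the input of $\AAA_1$, keeping $q$ unchanged, and let $w'$ be the new rounded output. By privacy,
$$\Pr[i^*\in\Trace(w')]\ge\frac{e^{-\eps}}{4n}-\negl\ge\frac2{n^2}-\negl.$$
The key $x_{i^*}$ is now used only to form $c_{i^*}$. By security for one key and no leakage, with all other data supplied as advice, we may let $c_{i^*}$ encrypt zeros at negligible cost. Next apply Definition~\ref{def:milr} to the other $n-1$ keys, where $F$ runs $\AAA_1$ with a random key in position $i^*$. In the ideal experiment, for each fixed triple, $w'$ is computed from the codewords of some $S\subseteq[N]\setminus\{i^*\}$ of size $t$. Therefore $\Pr[i^*\in\Trace(w')]\le N^{-2}+\negl$. This is a contradiction, since $n\le\poly(\Gamma(\lambda))$.
\end{proof}

\section{Quantum Space Hardness for Adaptive Data Analysis}\label{sec:ada}

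A mechanism with quantum space $s$ is again a pair $(\AAA_1,\AAA_2)$. The adversary chooses a distribution $\DDD$, and $\AAA_1$ maps $\DDD$ to an arbitrary $s$-qubit state. Starting from this state, $\AAA_2$ answers the $k$ queries. Queries and answers are classical, and the working memory of $\AAA_2$ is not counted.

\subsection{From samples to qubits}

\begin{theorem}\label{thm:ada}
Let $1\le m\le d$ and $0<\gamma<1$. Put $t=S_m(k,\alpha+\gamma,\beta+2\gamma)$ and $n=\lceil4t/\gamma+8\gamma^{-2}\ln(2k/\gamma)\rceil$. Then
$$Q_d(k,\alpha,\beta)\ge t\cdot\big(d-m-2\log(n/\gamma)-4\big).$$
\end{theorem}

Using fresh samples for each query shows that $t\le\poly(2k/\gamma)$, so Theorem~\ref{thm:adaintro} follows.

\begin{proof}
Suppose that an $(\alpha,\beta)$-accurate mechanism $(\AAA_1,\AAA_2)$ has quantum space $s$ below the stated bound. Then $t\ge1$ and $\lambda:=d-\lceil\log n\rceil>m$. We construct an $(\alpha+\gamma,\beta+2\gamma)$-accurate mechanism on $\{0,1\}^m$ with $t-1$ samples, which contradicts the choice of $t$.

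View $[n]\times\{0,1\}^\lambda$ as a subset of $\{0,1\}^d$. For keys $x$, let $\DDD_x$ be uniform on $\{(i,x_i):i\le n\}$. Apply Theorem~\ref{thm:main} to uniform keys $X$, the leakage $\AAA_1(\DDD_X)$, and the family of all linear maps $\mathbb F_2^\lambda\to\mathbb F_2^m$. We obtain a $(t-1)$-simulator with error at most
$$\sqrt{5n\,2^{m-\lambda+s/t}}\le\sqrt{5n\cdot2n\cdot\gamma^2/(16n^2)}\le\gamma.$$

Let $\BBB$ be any adversary in the sampling model, and let $\PPP$ be its distribution on $\{0,1\}^m$. Consider the following process, applied to registers $(G,Y,E)$.
\begin{enumerate}
\item Draw $z_1,\dots,z_n$ independently from $\PPP$, and put $c_i=Y_i\oplus z_i$.
\item Start $\AAA_2$ on $E$. When $\BBB$ asks $h_j$, give $\AAA_2$ the query $\hat h_j(i,x)=h_j(c_i\oplus G_i(x))$, extended by zero to $\{0,1\}^d$. Return its answer $a_j$ to $\BBB$.
\item Accept if $|a_j-\frac1n\sum_ih_j(z_i)|\le\alpha$ for all $j$.
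\end{enumerate}
On the real state, where $Y=G(X)$, we have $\hat h_j(\DDD_X)=\frac1n\sum_ih_j(z_i)$. So the process accepts with probability at least $1-\beta$. On the ideal state it therefore accepts with probability at least $1-\beta-\gamma$.

On the ideal state, the strings $c_i$ with $i\notin I$ are uniform and independent of the $z_i$'s. The answers can thus be produced by a mechanism with $t-1$ samples. It draws the triple and $G$, uses its samples as $(z_i)_{i\in I}$, draws the other $c_i$ uniformly, and simulates $\AAA_2$ classically. This mechanism does not depend on $\BBB$ or $\PPP$.

Finally, condition on $\PPP$, the triple, and the queries. The $z_i$ with $i\notin I$ are still independent samples from $\PPP$. By Hoeffding's inequality, except with probability $2k\,e^{-\gamma^2n/8}\le\gamma$, every $j$ satisfies
$$\Big|\frac1n\sum_ih_j(z_i)-h_j(\PPP)\Big|\le\frac{2|I|}n+\frac\gamma2\le\gamma.$$
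So the mechanism is $(\alpha+\gamma,\beta+2\gamma)$-accurate.
\end{proof}

\subsection{Efficient mechanisms}

An \emph{interactive fingerprinting code} for $N$ users plays against a pirate, who first chooses a coalition $S\subseteq[N]$ in secret. In round $j$ the code chooses $w^j\in\{\pm1\}^N$. The pirate sees the restriction of $w^j$ to the members of $S$ who have not yet been accused, and replies with $b_j\in\{\pm1\}$. The code may then accuse more users.

\begin{theorem}[{\cite[Theorem~2.2]{SU15}, with $\beta=0$ and $\delta=1/100$}]\label{thm:ifpc}
For $N=100t$ there is a polynomial-time code with $O(t^2)$ rounds such that the following holds against every pirate with $|S|=t$, except with probability $2^{-\Omega(t)}$. At most $N/100$ users outside $S$ are accused, and in some round $j$ every entry of $w^j$ equals $-b_j$.
\end{theorem}

\begin{theorem}\label{thm:adacomp}
There are constants $c,k_0>0$ such that the following holds under Assumption~\ref{ass}. Let $k\ge k_0$ and $0<\alpha\le1/10$, with $k/\alpha\le\poly(\Gamma(\lambda))$. There is a classical $\poly(\Gamma(\lambda))$-time adversary against which every mechanism with efficient $\AAA_2$ and quantum space $s\le c\lambda\sqrt k/\alpha$ errs by more than $\alpha$ on one of $k$ queries, with probability greater than $2/3$ for all large $\lambda$. The adversary's distribution is uniform on $O(\sqrt k/\alpha)$ points of $\lambda+O(\log(k/\alpha))$ bits each.
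\end{theorem}

\begin{proof}
Choose $t=\Theta(\sqrt k)$ so that the code of Theorem~\ref{thm:ifpc} has at most $k$ rounds. For large $k_0$, its failure probability is at most $1/10$. Put $N=100t$, $L=\lfloor1/(2\alpha)\rfloor$, and $n=NL$.

The adversary samples $n$ keys and parameters, and chooses the uniform distribution on $\{(i,x_i):i\le n\}$. It divides $[n]$ into $N$ groups of size $L$, one for each user, and selects a uniformly random \emph{active} position in each group. In round $j$ it defines $v^j\in\{-1,0,1\}^n$ by placing $w^j_u$ at the active position of each user $u$ who is not yet accused, and $0$ everywhere else. It encrypts a two-bit encoding of $v^j_i$ under $(x_i,p_i)$ to obtain $c^j_i$, and asks the query $(i,x)\mapsto\Dec(x,p_i,c^j_i)$, reading the unused encoding as $0$. It passes the sign $b_j$ of the answer $a_j$ to the code, with $b_j=1$ if $a_j=0$.

The true value of the query is $\bar v^j=\frac1n\sum_iv^j_i$. The event that $|a_j-\bar v^j|>\alpha$ for some $j$ can be tested by an efficient adversary in Definition~\ref{def:milr}, where $F$ is the summary computed by $\AAA_1$. It is therefore enough to show that this event has probability at least $0.8$ in the ideal experiment.

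For small $c$ we have $|I|\le2s/\lambda\le tL/10$. The set $I$ is independent of the active positions, so it contains at most $t/10$ of them in expectation, and at most $t$ with probability at least $0.9$. Fix a triple and active positions for which this happens. Let $S$ be a set of $t$ users that includes everyone whose active position is in $I$. Only the entries $v^j_i$ with $i\in I$ affect the ciphertexts, so the signs $b_j$ are those of a pirate with coalition $S$.

With probability at least $0.9$, at most $t+N/100=N/50$ users are ever accused, and in some round every entry of $w^j$ equals $-b_j$. In that round $b_j\bar v^j\le-0.98/L<-\alpha$, while $b_ja_j\ge0$. So the event has probability at least $0.81$.
\end{proof}

\section{Construction of an MILR Scheme Secure Against Quantum Preprocessing}\label{sec:construct}

\paragraph{Construction.} We use the scheme of~\cite{DSWZ23}. Let $m=\lfloor\nu\lambda\rfloor$. A key is a uniform $x\in\{0,1\}^\lambda$, and a public parameter is a uniform linear map $g:\mathbb F_2^\lambda\to\mathbb F_2^m$. Put $\Enc(x,g,b)=\Enc'(g(x),b)$ and $\Dec(x,g,c)=\Dec'(g(x),c)$.

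\begin{proof}[Proof of Theorem~\ref{thm:milr}]
Let $t=\btau(\lambda,s)$, so that $s/(t+1)<(1-2\nu)\lambda$. Theorem~\ref{thm:main}, applied to $(X,F(X))$, gives a $t$-simulator with error at most $\xi=\sqrt{5n\,2^{-\nu\lambda}}$. This is negligible, because $\Gamma(\lambda)\le2^{o(\lambda)}$. We pass from the real experiment to the ideal one in three steps.

First, the real experiment can be run from the registers $(G,G(X),E)$ alone. Replace them by the ideal state $(G,Y,E)$, so that the query $(i,b)$ is answered with $\Enc'(Y_i,b)$. The acceptance probability of $\BBB$ changes by at most $\xi$.

Second, answer $(i,b)$ with $\Enc'(Y_i,0)$ whenever $i\notin I$. For each $\lambda$, fix the triple for which this changes the acceptance probability the most. Given the triple, the keys $Y_i$ with $i\notin I$ are uniform and independent of each other and of $G$. Switch their oracles one at a time. Two consecutive hybrids can be run by an efficient adversary against $\Enc'$. It receives the triple and the index of the switched oracle as advice, samples $G$ and the other keys itself, and forwards the queries at that index to its own oracle. By Assumption~\ref{ass}, the total change is at most $n\cdot\negl=\negl$.

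Third, for $i\notin I$ replace $Y_i$ by $G_i(X_i')$, where the $X'_i$ are fresh uniform keys. By Theorem~\ref{thm:main} for these coordinates, with $s=t=0$ and trivial $E$, the change is at most $\sqrt{5n\,2^{m-\lambda}}\le\xi$. The result is the ideal experiment.
\end{proof}

\section{The Quantum Key Leakage Theorem}\label{sec:proof}

We now prove Theorem~\ref{thm:main}.

\subsection{Preliminaries}

\paragraph{Notation.} Let $\HHH$ be the Hilbert space of $E$. We write $\|\cdot\|$ for the norm on $\HHH$ and for the operator norm. All expectations in this section are over uniform distributions. For an $\HHH$-valued function $\psi$ on a finite set, put $\|\psi\|_{L^2}=(\E\|\psi\|^2)^{1/2}$.

Let $\Omega=\GGG\times\{0,1\}^m$. For a single key $a\in\{0,1\}^\lambda$, the pair $(g,g(a))$ has density
$$\mu_a(g,y)=2^m\cdot\mathbf 1[g(a)=y]$$
with respect to the uniform distribution on $\Omega$. The function $\phi_a=\mu_a-1$ has mean zero. Put
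$$\eta=2^{m+1-\lambda}.$$
Universality is used only in the following Bessel-type inequality.

\begin{lemma}\label{lem:bessel}
Let $J\subseteq[n]$ and $\psi:\Omega^J\to\HHH$. For $T\subseteq J$, define
$\psi_T(x_T)=\E_{\omega\in\Omega^J}\big[\psi(\omega)\prod_{i\in T}\phi_{x_i}(\omega_i)\big]$. Then
$$\sum_{T\subseteq J}\eta^{-|T|}\,\|\psi_T\|_{L^2}^2\le\|\psi\|_{L^2}^2.$$
\end{lemma}

\begin{proof}
The Gram matrix of the functions $\phi_a$ has entries
$$C_{a,a'}=\E[\phi_a\phi_{a'}]=2^m\Pr_g[g(a)=g(a')]-1.$$
Its diagonal entries equal $2^m-1$, and its other entries are at most $0$. For a real vector $v$, let $|v|$ be its entrywise absolute value. Since $C\succeq0$,
$$v^{\top}Cv\le v^{\top}Cv+|v|^{\top}C|v|=\sum_{a,a'}C_{a,a'}\big(v_av_{a'}+|v_av_{a'}|\big)\le2^{m+1}\sum_av_a^2.$$
So $\|C\|\le2^{m+1}$. The map $K:L^2(\Omega)\to L^2(\{0,1\}^\lambda)$ given by $(K\chi)(a)=\E[\phi_a\chi]$ therefore satisfies $\|K\|^2=2^{-\lambda}\|C\|\le\eta$.

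Split each factor $L^2(\Omega)$ into the constants and the functions of mean zero. This gives an orthogonal decomposition $\psi=\sum_{T\subseteq J}\psi^{=T}$, where $\psi^{=T}$ depends only on $\omega_T$ and has mean zero in each of these coordinates. The product $\prod_{i\in T}\phi_{x_i}$ is orthogonal to all components except the one indexed by $T$. Hence $\psi_T=(K^{\otimes T}\otimes\mathrm{id}_\HHH)\psi^{=T}$, and $\|\psi_T\|_{L^2}^2\le\eta^{|T|}\|\psi^{=T}\|_{L^2}^2$. Divide by $\eta^{|T|}$ and sum over $T$.
\end{proof}

\paragraph{Tests.} A \emph{test} $D$ assigns to each $\omega\in\Omega^n$ a Hermitian operator $D(\omega)$ on $\HHH$ of norm at most $1$. We identify it with the observable $\sum_\omega|\omega\rangle\langle\omega|\otimes D(\omega)$ on the registers $(G,Y,E)$. For $I\subseteq[n]$, define
$$M_I(x_I)=\E_{\omega\in\Omega^n}\Big[D(\omega)\prod_{i\in I}\mu_{x_i}(\omega_i)\Big],\qquad M(x)=M_{[n]}(x).$$
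Each of these is an average of the operators $D(\omega)$, so it is Hermitian with norm at most $1$.

The expectation of $D$ in the real state is $\sum_x\tr(\rho_xM(x))$. Its expectation in the ideal state of a single triple $(I,x_I,\sigma)$ is $\tr(\sigma M_I(x_I))$. So its largest expectation over all $t$-simulators is
$$\theta=\theta(D)=\max_{|I|\le t}\ \max_{x_I}\ \big(\text{largest eigenvalue of }M_I(x_I)\big)\in[-1,1].$$

\subsection{A spectral tail bound}

\begin{lemma}\label{lem:tail}
Fix a test $D$ and $u>0$. Let $\Pi_u(x)$ be the projection onto the eigenspaces of $M(x)$ with eigenvalues greater than $\theta+u$. Then
$$\Big\|\E_x\Pi_u(x)\Big\|\le\kappa^{t+1},\qquad\text{where }\kappa=\frac{n\eta}{\ln(1+u^2)}.$$
\end{lemma}

\begin{proof}
Write $\Pi=\Pi_u$. We may assume that $\kappa<1$. We show that for every $I\subseteq[n]$ and every $x_I$, with $J=[n]\setminus I$,
\begin{equation}\label{eq:ind}
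\Big\|\E_{x_J}\Pi(x_I,x_J)\Big\|\le\kappa^{t+1-|I|}.
\end{equation}
The lemma is the case $I=\emptyset$. We use downward induction on $|I|$. If $|I|>t$, then the right side is at least $1$ and there is nothing to prove. So let $|I|\le t$, assume~\eqref{eq:ind} for all strict supersets of $I$, and fix $x_I$. From now on $M_I=M_I(x_I)$ is a fixed operator, $M$ and $\Pi$ are functions of $x_J$, and $L^2$ norms are taken over $x_J$. Put $b=\kappa^{(t+1-|I|)/2}$.

\paragraph{Step 1: the difference $M-M_I$ involves new keys.} We claim that every $w\in\HHH$ with $\|w\|\le1$ that does not depend on $x_J$ satisfies
\begin{equation}\label{eq:step}
\|\Pi(M-M_I)w\|_{L^2}\le ub.
\end{equation}
Define $\psi:\Omega^J\to\HHH$ by $\psi(\omega_J)=\E_{\omega_I}\big[D(\omega)\prod_{i\in I}\mu_{x_i}(\omega_i)\big]w$. Its values have norm at most $1$. Expanding $\prod_{i\in J}\mu_{x_i}=\prod_{i\in J}(1+\phi_{x_i})$ gives, in the notation of Lemma~\ref{lem:bessel},
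$$(M-M_I)w=\sum_{\emptyset\ne T\subseteq J}\psi_T(x_T).$$
The vector $\psi_T(x_T)$ does not depend on $x_{J\setminus T}$, and $\Pi$ is a projection. So the induction hypothesis for $I\cup T$ gives
$$\|\Pi\psi_T\|_{L^2}^2=\E_{x_T}\Big\langle\psi_T(x_T),\Big(\E_{x_{J\setminus T}}\Pi\Big)\psi_T(x_T)\Big\rangle\le b^2\kappa^{-|T|}\,\|\psi_T\|_{L^2}^2.$$
By the triangle inequality, the Cauchy--Schwarz inequality, and Lemma~\ref{lem:bessel},
\begin{align*}
\|\Pi(M-M_I)w\|_{L^2}
&\le b\sum_{\emptyset\ne T\subseteq J}(\eta/\kappa)^{|T|/2}\cdot\eta^{-|T|/2}\|\psi_T\|_{L^2}\\
&\le b\,\big((1+\eta/\kappa)^{|J|}-1\big)^{1/2}
\le b\,\big(e^{n\eta/\kappa}-1\big)^{1/2}=ub.
\end{align*}

\paragraph{Step 2: using the spectral gap.} Put $A=M_I-\theta\cdot\mathrm{id}$ and $B=M-\theta\cdot\mathrm{id}$. Since $|I|\le t$, the definition of $\theta$ gives $A\preceq0$, and so $\|e^{rA}\|\le1$ for $r\ge0$. The projection $\Pi$ commutes with $B$, and $\|e^{-rB}\Pi\|\le e^{-ru}$. Thus $e^{-rB}\Pi e^{rA}$ equals $\Pi$ at $r=0$ and tends to $0$ as $r\to\infty$. Its derivative is $-e^{-rB}\Pi(B-A)e^{rA}$. Integrating, and using $\Pi^2=\Pi$, we get
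$$\Pi=\int_0^\infty\big(e^{-rB}\Pi\big)\cdot\Pi(M-M_I)\,e^{rA}\,dr.$$
Let $v\in\HHH$ be a fixed unit vector. The vector $e^{rA}v$ has norm at most $1$ and does not depend on $x_J$, so~\eqref{eq:step} applies to it. Hence
$$\|\Pi v\|_{L^2}\le\int_0^\infty e^{-ru}\,\big\|\Pi(M-M_I)e^{rA}v\big\|_{L^2}\,dr\le\int_0^\infty e^{-ru}\,ub\,dr=b.$$
Since $\langle v,(\E_{x_J}\Pi)v\rangle=\|\Pi v\|_{L^2}^2$, this proves~\eqref{eq:ind}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Put $u_0=\sqrt{5n\,2^{m-\lambda+s/(t+1)}}$, so that $u_0^2=\frac52\,n\eta\,2^{s/(t+1)}$.

\paragraph{A single test.} Fix a test $D$. For $0<u\le2$, concavity of the logarithm gives $\ln(1+u^2)\ge\frac{\ln5}4u^2\ge\frac25u^2$. By the deficiency bound $\rho_x\preceq2^{s-n\lambda}\zeta$ and Lemma~\ref{lem:tail},
$$\sum_x\tr\big(\rho_x\Pi_u(x)\big)\le2^s\tr\Big(\zeta\,\E_x\Pi_u(x)\Big)\le2^s\Big(\frac{5n\eta}{2u^2}\Big)^{t+1}=\Big(\frac{u_0}u\Big)^{2(t+1)}.$$
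The left side is also at most $1$, so it is at most $\min\{1,u_0^2/u^2\}$. The eigenvalues of $M(x)$ are at most $1\le\theta+2$, and therefore $M(x)\preceq\theta\cdot\mathrm{id}+\int_0^2\Pi_u(x)\,du$. It follows that
\begin{equation}\label{eq:single}
\sum_x\tr\big(\rho_xM(x)\big)\le\theta(D)+\int_0^\infty\min\{1,u_0^2/u^2\}\,du=\theta(D)+2u_0.
\end{equation}

\paragraph{One simulator for all tests.} Let $\varrho$ be the real state of $(G,G(X),E)$, and let $\mathcal K$ be the set of ideal states of $t$-simulators. The set $\mathcal K$ is the convex hull of a compact set in a finite-dimensional space, so it is convex and compact. The set of tests is convex and compact as well. All these states are block diagonal with respect to $\omega$, so $2\Delta[\varrho,\tau]=\max_D\tr(D(\varrho-\tau))$ for every $\tau\in\mathcal K$. By the minimax theorem and~\eqref{eq:single},
$$\min_{\tau\in\mathcal K}2\Delta[\varrho,\tau]=\max_D\,\min_{\tau\in\mathcal K}\,\tr\big(D(\varrho-\tau)\big)=\max_D\big(\tr(D\varrho)-\theta(D)\big)\le2u_0.$$
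This proves the theorem. \qed

\appendix

\section{Application to Communication Complexity}\label{app:cc}

Let $f\subseteq\{0,1\}^n\times O$ be a relation, with $O$ finite and at least one valid output for each input. A partial function is the special case in which every output is valid outside the promise. In the problem $f\circ\IP_\lambda$, Alice holds $a_1,\dots,a_n\in\mathbb F_2^\lambda$ and Bob holds $b_1,\dots,b_n\in\mathbb F_2^\lambda$. After one message from Alice, Bob must give a valid output for the string $z$ with $z_i=\langle a_i,b_i\rangle$.

Let $\mathsf Q_\eps$ denote the least number of qubits in such a message, with shared randomness and worst-case error $\eps$. Let $\mathsf Q^*_\eps$ denote the same quantity with prior entanglement. Let $\mathsf R_\eps(f)$ be the least number of queries made by a classical randomized non-adaptive algorithm for $f$ with worst-case error $\eps$.

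\begin{theorem}\label{thm:cc}
Let $0<\gamma<1$ and $\ell=\lambda-\log n-2\log(1/\gamma)-5$. Every relation $f$ satisfies
\begin{align*}
\ell\cdot\mathsf R_{\eps+\gamma}(f)&\le\mathsf Q_\eps(f\circ\IP_\lambda)\le\lambda\cdot\mathsf R_\eps(f),\\
\tfrac12\,\ell\cdot\mathsf R_{\eps+\gamma}(f)&\le\mathsf Q^*_\eps(f\circ\IP_\lambda)\le\big\lceil\tfrac12\,\lambda\cdot\mathsf R_\eps(f)\big\rceil.
\end{align*}
\end{theorem}

\begin{proof}
For the upper bounds, the players choose the queried set with shared randomness, and Alice sends her blocks in this set. With entanglement she uses superdense coding.

For the lower bounds, take a protocol with a message of $c$ qubits. Give Alice the blocks $a_i=(X_i,1)$, for independent uniform $X_i\in\mathbb F_2^{\lambda-1}$. Let $E$ consist of the message together with Bob's part $E_0$ of the shared resource. The state $\zeta_0$ of $E_0$ does not depend on $X$. Put $\zeta=\zeta_0\otimes2^{-c}\,\mathrm{id}$. If $E_0$ is classical, then the state of $E$ given $X$ is at most $2^c\zeta$. In general, averaging this state over conjugation by the $4^c$ Pauli operators on the message yields $\zeta$, so the state is at most $4^c\zeta$. The deficiency is thus at most $s=c$ with shared randomness, and at most $s=2c$ with entanglement.

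Put $t=\mathsf R_{\eps+\gamma}(f)$, and suppose that $s<\ell t$. Apply Theorem~\ref{thm:main} with keys of $\lambda-1$ bits, $m=1$, and the hash functions $x\mapsto\langle G_i,x\rangle$ for uniform $G_i\in\mathbb F_2^{\lambda-1}$. We obtain a $(t-1)$-simulator with error at most $\sqrt{5n\,2^{2-\lambda+\ell}}\le\gamma$.

Fix any $z\in\{0,1\}^n$. Given $(G,Y,E)$, run Bob on $E$ with the blocks $b_i=(G_i,Y_i\oplus z_i)$. On the real state we have $\langle a_i,b_i\rangle=z_i$, so his output is valid for $z$ with probability at least $1-\eps$. On the ideal state it is then valid with probability at least $1-\eps-\gamma$. But there the blocks $b_i$ with $i\notin I$ are uniform and independent, so his output distribution is determined by the triple and by $z_I$. A classical algorithm can draw the triple, query $z_I$, and sample from this distribution. It makes at most $t-1$ non-adaptive queries, a contradiction.
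\end{proof}

\paragraph{A logarithmic gadget is necessary.} We adapt the hidden matching problem~\cite{BJK04}. The input of $f$ consists of a table $z\in\{0,1\}^N$, indexed by $\mathbb F_2^{\log N}$, and a shift $r\in\mathbb F_2^{\log N}$. So $n=N+\log N$. The valid outputs are the pairs $(i,z_i\oplus z_{i+r})$. A set of $t\ge1$ table entries has at most $t^2$ differences. On a uniform input, a classical non-adaptive algorithm with $t$ queries therefore succeeds with probability at most $1/2+t^2/N$. Hence $\mathsf R_\eps(f)=\Omega(\sqrt n)$ for every constant $\eps<1/2$.

On the other hand, given $r\ne0$, measuring $N^{-1/2}\sum_i(-1)^{z_i}|i\rangle$ in the basis $(|i\rangle\pm|i+r\rangle)/\sqrt2$ gives a valid output, and the case $r=0$ is trivial. So $O(\log n)$ non-adaptive quantum queries solve $f$. For $f\circ\IP_\lambda$, Alice sends her blocks for $r$, together with $O(2^\lambda)$ copies of the state
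$$(N2^\lambda)^{-1/2}\sum_{i}\sum_{b\in\mathbb F_2^\lambda}(-1)^{\langle a_i,b\rangle}|i\rangle|b\rangle.$$
Bob projects each copy onto the span of the vectors $|i\rangle|b_i\rangle$, which succeeds with probability $2^{-\lambda}$. After a success, he erases $b_i$ and obtains the state that he needs. The cost is $O(2^\lambda(\lambda+\log n))$ qubits for any constant error. For $\lambda\le0.49\log n$, this is polynomially smaller than $\mathsf R_\eps(f)$.

\end{document}
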